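# The Price of Curvature for Intrinsic Consensus on the Bures–Wasserstein Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bures–Wasserstein manifold of covariance matrices is a motivating example for intrinsic decentralized optimization. Existing rates apply only to small pieces of it, and they lose a curvature-dependent factor in every round. In this paper, we show that curvature is paid for only once, and we determine the price. For $p\times p$ matrices with spectra in an interval of ratio $\kappa$, the consensus step obeys the exact Euclidean bound on the Fréchet variance up to a prefactor $(2\kappa)^{C\log(2p)}$. This holds for every initialization and every network, of any size. A prefactor polynomial in $\kappa$ is necessary on cycle graphs. Thus, in each fixed dimension $p\ge2$, curvature delays consensus by $\Theta(\log\kappa)$ relaxation times in the worst case. Without a bound on $\kappa$, the worst-case rate is $\Theta(1/t)$, even on complete graphs. As an application, we obtain consensus and optimality-gap bounds for decentralized stochastic gradient descent with no restriction on the diameter or the initial step size.

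## I. Introduction

We consider a network of $n$ agents, each holding a symmetric $p\times p$ matrix in

$$\mathcal X=\{A:\alpha I\preceq A\preceq\beta I\},\qquad 0<\alpha\le\beta,\qquad \kappa=\beta/\alpha,$$

equipped with the Bures–Wasserstein (BW) metric. The agents average with their neighbors through the exponential and logarithmic maps. They do so either to reach agreement or as one step in minimizing $f=\frac1n\sum_i f_i$ over $\mathcal X$.

Intrinsic consensus goes back to Tron et al. [2]. Linear contraction of the Fréchet variance was proved by Chen and Sun [3] on Hadamard manifolds, and by Sahinoglu and Shahrampour [4] under two-sided curvature bounds. Nguyen and Uribe [1] used this contraction to obtain exact rates for decentralized stochastic gradient descent. They later proved a contraction for exact Fréchet-mean averaging [5].

Both [1] and [5] name the BW manifold as an example, but their hypotheses cover little of it. The diameter of $\mathcal X$ is at least $\sqrt p(\sqrt\beta-\sqrt\alpha)$, while a geodesic from $\alpha I$ can reach a singular matrix after length $\sqrt\alpha$. Requiring the diameter to be below the injectivity radius therefore forces $\sqrt\kappa<1+p^{-1/2}$. The curvature also blows up near singular matrices [6], so $\kappa$ measures how far $\mathcal X$ is from being flat.

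A separate line of work studies consensus in Wasserstein space. Bishop and Doucet [7] treat measures on the line, where the geometry is flat. Cisneros-Velarde and Bullo [8] and Jung and Jung [9] prove asymptotic agreement in higher dimensions. For the centralized BW barycenter problem, the dimension-free iteration counts in [10], [11] are polynomial in $\kappa$.

Positive curvature can make a single round slower than in Euclidean space [5, Example 1], and in the bounds of [1], [4], [5] this loss compounds. We ask how much is really lost over the whole run. In this work, we show that the total loss is polynomial in $\kappa$ in each fixed dimension, uniformly over networks and over time, and that a polynomial loss does occur. We also find the exact order of convergence when $\kappa$ is unrestricted. To the best of our knowledge, these are the first matching upper and lower bounds of this kind.

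Our potential is a Gaussian relative entropy. Its convexity along generalized geodesics is classical [13], and trace and determinant monotonicity were used for the barycenter iteration in [14]. The main work here is to bound its dissipation from below by the spectral gap, and then to recover the exact Euclidean rate with no dependence on $n$.

Section II states the algorithm and the results. Section III proves the upper bounds, Section IV constructs the worst cases, and Section V lists open questions.

## II. Algorithm and Results

We use the following facts from [12]. Throughout, $\|\cdot\|$ is the Frobenius norm. For positive semidefinite $A,B$,

$$d(A,B)=\min\{\|X-Y\|:XX^\top=A,\ YY^\top=B\}.\tag{1}$$

For $A,B\succ0$, the matrix $T_{A\to B}=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$ is the unique $T\succ0$ with $TAT=B$. Tangent vectors are symmetric matrices, with $\langle H,H'\rangle_A=\operatorname{tr}(HAH')$, and

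$$\log_AB=T_{A\to B}-I,\qquad \exp_AH=(I+H)A(I+H),\qquad d(A,B)=\|\log_AB\|_A .$$

The function $A\mapsto d^2(A,B)$ is convex in the ordinary sense, with Euclidean gradient $I-T_{A\to B}$.

**Assumption 1** (Network and step size). The matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic, with second largest eigenvalue $\lambda_2(W)<1$. The consensus step size satisfies $0<s\le1/2$. We set

$$\gamma=\min\{1,1-\lambda_2(W)\},\quad \xi=s\gamma,\quad \lambda=1-\xi,\quad P=(1-s)I+sW,\quad L=2+\log\kappa .$$

The consensus step of [1], [4] is

$$A_i^+=\exp_{A_i}\Big(s\sum_jw_{ij}\log_{A_i}A_j\Big)=S_iA_iS_i,\qquad S_i=\sum_jP_{ij}T_{A_i\to A_j}.\tag{2}$$

We also treat the exact step of [5], with weights $P$:

$$A_i^+=\arg\min_{A\succ0}\sum_jP_{ij}\,d^2(A,A_j).\tag{3}$$

This minimizer exists, is unique, and satisfies $\sum_jP_{ij}T_{A_i^+\to A_j}=I$ [12].

**Definition 1** (Fréchet variance). For $\mathbf A=(A_1,\dots,A_n)$, let $\operatorname{Var}(\mathbf A)=\inf_{Q\succ0}\frac1n\sum_id^2(A_i,Q)$. We write $\bar A=\frac1n\sum_iA_i$ for the *arithmetic* mean.

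The letters $c,C$ denote positive universal constants that may change from line to line. We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and generate $\mathbf A^t$ from any $\mathbf A^0\in\mathcal X^n$ by (2) or by (3). The iterates stay in $\mathcal X$ and converge to a common limit. For all $t\ge0$,*

$$\operatorname{Var}(\mathbf A^t)\le(2\kappa)^{C\log(2p)}\,\lambda^{2t}\operatorname{Var}(\mathbf A^0).\tag{4}$$

*In addition, independently of the dimension,*

$$\operatorname{Var}(\mathbf A^t)\le8\kappa\Big(1-\frac{\xi}{4L}\Big)^t\operatorname{Var}(\mathbf A^0).\tag{5}$$

**Remark 1.** If the matrices commute, their square roots follow the linear iteration with matrix $P$. Then (4) holds with prefactor $1$, and the rate $\lambda^2$ is attained whenever $\lambda_2(W)\ge0$. The prefactor is therefore the entire cost of curvature.

We next show that this cost is real.

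**Theorem 2.** *Let $p\ge2$, $\kappa\ge16$ and $0<s\le1/2$. Let $W$ be the cycle on $n\ge4$ agents with $w_{ii}=1/2$ and $w_{i,i\pm1}=1/4$. There is $\mathbf A^0\in\mathcal X^n$ such that, under (2),*

$$\operatorname{Var}(\mathbf A^t)\ge(\kappa/16)^{1/9}\lambda^{2t}\operatorname{Var}(\mathbf A^0)>0\qquad\text{for all }t\ge\frac{\log(\kappa/16)}{4\xi}.$$

**Remark 2.** Define the *delay* as the least $\tau$ such that $\operatorname{Var}(\mathbf A^t)\le\lambda^{2(t-\tau)}\operatorname{Var}(\mathbf A^0)$ for all $t$ and all $\mathbf A^0\in\mathcal X^n$. For fixed $p\ge2$ and $\kappa\ge32$, the delay of (2) is $O(\xi^{-1}\log\kappa)$ on every network and $\Omega(\xi^{-1}\log\kappa)$ on these cycles.

Without a bound on $\kappa$, the spectral gap alone guarantees no linear rate.

**Theorem 3.** *Under Assumption 1, the iterates of (2) from any positive definite matrices satisfy*

$$\operatorname{Var}(\mathbf A^t)\le\frac{2\operatorname{tr}\bar A^0}{\xi(t+1)}.$$

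*Conversely, let $p\ge2$, $\gamma\in(0,1]$, $s\in(0,1/2]$ and $t\ge0$. There are a complete graph with gap $\gamma$ and positive definite initial matrices such that*

$$\operatorname{Var}(\mathbf A^t)\ge\frac{\operatorname{tr}\bar A^0}{27(1+\xi t)}.$$

Finally, we add the stochastic gradient step of [1]. Let $\Pi$ clip eigenvalues to $[\alpha,\beta]$, as in [10], [11]. Each agent computes

$$B_i^{t}=\Pi\big((I-\eta_t\hat g_i^t)A_i^t(I-\eta_t\hat g_i^t)\big),\tag{6}$$

and $\mathbf A^{t+1}$ is obtained by applying (2) or (3) to $\mathbf B^t$.

**Assumption 2** (Objectives and estimators). Each $f_i$ is differentiable and geodesically convex on $\mathcal X$, with $\|\operatorname{grad}f_i(A)\|_A\le G$. Given the past, $\hat g_i^t$ has mean $\operatorname{grad}f_i(A_i^t)$, and $\|\hat g_i^t\|_{A_i^t}^2$ has mean at most $G^2$. The matrix $A_*$ minimizes $f$ over $\mathcal X$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $A_i^1=A^1\in\mathcal X$ for all $i$, and let $\eta_t=\eta_0/\sqrt t$ with any $\eta_0>0$. Then, for all $t,N\ge1$,*

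$$\mathbb E\operatorname{Var}(\mathbf A^t)\le\frac{C\kappa L^2G^2\eta_0^2}{\xi^2\,t},$$

$$\frac{\sum_{t=1}^N\eta_t\,\mathbb E[f(\bar A^t)-f(A_*)]}{\sum_{t=1}^N\eta_t}\le\frac{d^2(A^1,A_*)}{2\eta_0\sqrt N}+\frac{C\kappa^{3/2}LG^2\eta_0}{\xi}\cdot\frac{1+\log N}{\sqrt N}.$$

## III. Convergence Analysis

Write $\mathsf{Av}\,u=\frac1n\sum_iu_i$ and $\mathsf{Av}_W\,g=\frac1n\sum_{i,j}w_{ij}g_{ij}$. For vectors $u_i$ in a Euclidean space, let $\operatorname{var}(u)=\mathsf{Av}\|u_i-\mathsf{Av}\,u\|^2$. Since $P\succeq0$, Assumption 1 gives

$$\mathsf{Av}_W\|u_i-u_j\|^2\ge2\gamma\operatorname{var}(u),\qquad\operatorname{var}(Pu)\le\lambda^2\operatorname{var}(u).\tag{7}$$

The Araki–Yamagami inequality [15] states that $\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|\le\sqrt2\|X-Y\|$. With (1), it gives

$$d^2(A,B)\le\|A^{1/2}-B^{1/2}\|^2\le2d^2(A,B).\tag{8}$$

Operator monotonicity of the square root gives

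$$\sqrt\alpha\,A^{-1/2}\preceq T_{A\to B}\preceq\sqrt\beta\,A^{-1/2}\qquad(A\succ0,\ B\in\mathcal X).\tag{9}$$

Let $\varphi(x)=x-1-\log x$. For $x>0$,

$$(\sqrt x-1)^2\le\varphi(x)\le\big(2+\log_+\tfrac1x\big)(\sqrt x-1)^2,\tag{10}$$

$$(x-1)^2\le2\max\{1,x\}\varphi(x),\qquad\log\tfrac1x\le1+\varphi(x),\qquad x\le2+2\varphi(x).\tag{11}$$

For (10), write $\varphi(b^2)=(b-1)^2+2\varphi(b)$ and use $\varphi(b)\le(\frac12+\log_+\frac1b)(b-1)^2$, which for $b<1$ follows from the power series in $1-b$. The first bound in (11) follows from $\varphi(x)=\int_1^x\frac{u-1}{u}du$. The other two reduce to $x\ge0$ and $x\ge2\log x$.

Given a reference $Q\succ0$, lower-case letters denote whitened matrices, such as $a=Q^{-1/2}AQ^{-1/2}$. Define

$$\phi_Q(A)=\operatorname{tr}\varphi(a),\qquad\Phi(\mathbf A)=\log\det\bar A-\mathsf{Av}\log\det A_i .$$

Thus $\phi_Q(A)$ is twice the relative entropy of $N(0,A)$ with respect to $N(0,Q)$. Expanding the definitions gives

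$$\mathsf{Av}\,\phi_Q(A_i)=\Phi(\mathbf A)+\phi_Q(\bar A).\tag{12}$$

If $A,Q\in\mathcal X$, the spectrum of $a$ lies in $[1/\kappa,\kappa]$, so

$$\phi_Q(A)\le L\|a^{1/2}-I\|^2\le L\|a-I\|^2\le2\kappa L\,\phi_Q(A),\qquad\phi_Q(A)\le p\kappa.\tag{13}$$

We begin with a two-point estimate that does not involve $\kappa$.

**Lemma 5.** *For $A,B,Q\succ0$ and $T=T_{A\to B}$, set*

$$z=\|Q^{-1/2}(T-I)A^{1/2}\|,\qquad\ell=\log\det\frac{I+T}2-\frac12\log\det T\ge0 .$$

*Then $\|a^{1/2}-b^{1/2}\|^2\le2z^2$ and $\big(\sqrt{\phi_Q(A)}-\sqrt{\phi_Q(B)}\big)^2\le Cp\,(z^2+\ell)$.*

*Proof.* The matrices $X=Q^{-1/2}A^{1/2}$ and $Y=Q^{-1/2}TA^{1/2}$ satisfy $XX^\top=a$, $YY^\top=b$ and $\|X-Y\|=z$. The first claim follows from (1) and (8).

Exchanging $A$ and $B$ replaces $T$ by $T^{-1}$ and preserves $z$ and $\ell$. We may therefore assume that $\delta:=\sqrt{\phi_Q(A)}-\sqrt{\phi_Q(B)}>0$. With $\phi=\phi_Q(A)$, we have $\delta\sqrt\phi\le\phi-\phi_Q(B)$.

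Suppose that $\phi\le1$. Then $a\succeq e^{-2}I$ by (11). Convexity of $R\mapsto\operatorname{tr}(R^2-2\log R)$ and (10) give

$$\phi-\phi_Q(B)\le2\|a^{1/2}-a^{-1/2}\|\,\|a^{1/2}-b^{1/2}\|\le C\sqrt\phi\,z .$$

Hence $\delta\le Cz$.

Suppose that $\phi>1$. Then $\|X\|^2\le2p+2\phi\le4p\phi$ by (11). Write the eigenvalues of $T$ as $e^{2x_k}$, so that $\ell=\sum_k\ell_k$ with $\ell_k=\log\cosh x_k$. We have

$$|x_k|=\ell_k+\log\big(1+\sqrt{1-e^{-2\ell_k}}\big)\le\ell_k+\sqrt{2\ell_k}.$$

Consequently,

$$\phi-\phi_Q(B)=\|X\|^2-\|Y\|^2+4\sum_kx_k\le4\sqrt{p\phi}\,z+4\sqrt{2p\ell}+4\ell .$$

Dividing by $\sqrt\phi\ge\max\{1,\delta\}$ gives $\delta\le4\sqrt p\,z+4\sqrt{2p\ell}+4\ell/\delta$, which implies the claim. ∎

Next, we describe one round of consensus.

**Lemma 6.** *Let $\mathbf A\in\mathcal X^n$, and apply (2) or (3). Then $\mathbf A^+\in\mathcal X^n$ and*

$$A_i^+=\sum_jP_{ij}A_j-\Delta_i,\qquad\Delta_i\succeq0.\tag{14}$$

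*For any $Q\succ0$, put $\phi_i=\phi_Q(A_i)$ and $D_i=(P\phi)_i-\phi_Q(A_i^+)$. Then*

$$D_i\ge\operatorname{tr}(Q^{-1}\Delta_i)\ge\frac s4\sum_jw_{ij}\|a_i^{1/2}-a_j^{1/2}\|^2,\tag{15}$$

$$D_i\ge\frac{cs}p\sum_jw_{ij}\big(\sqrt{\phi_i}-\sqrt{\phi_j}\big)^2.\tag{16}$$

*Proof.* Consider (2) first. Put $T_{ij}=T_{A_i\to A_j}$, $H_{ij}=T_{ij}-I$ and $H_i=\sum_jw_{ij}H_{ij}$. Expanding $A_j=T_{ij}A_iT_{ij}$ gives (14) with

$$\Delta_i=s\sum_jw_{ij}H_{ij}A_iH_{ij}-s^2H_iA_iH_i\succeq\frac s2\sum_jw_{ij}H_{ij}A_iH_{ij}.\tag{17}$$

In particular, $A_i^+\preceq\beta I$. Since $\alpha A_i^{-1}\preceq I$, (9) gives $T_{ij}\succeq\alpha A_i^{-1}$. Hence

$$S_i^2\succeq2S_i-I=(1-2s)I+2s\sum_jw_{ij}T_{ij}\succeq\alpha A_i^{-1}.$$

Inverting gives $A_i\succeq\alpha S_i^{-2}$, that is, $A_i^+\succeq\alpha I$.

Let $z_{ij},\ell_{ij}$ be the quantities of Lemma 5 for $(A_i,A_j)$. By definition,

$$D_i=\operatorname{tr}(Q^{-1}\Delta_i)+2\log\det S_i-2s\sum_jw_{ij}\log\det T_{ij}.$$

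By (17), the trace term is at least $\frac s2\sum_jw_{ij}z_{ij}^2$. Since $S_i=(1-2s)I+2s\sum_jw_{ij}\frac{I+T_{ij}}2$ and $\log\det$ is concave, the remaining terms sum to at least $4s\sum_jw_{ij}\ell_{ij}$. Lemma 5 now gives (15) and (16).

For (3), put $T_j=T_{A_i^+\to A_j}$, so that $\sum_jP_{ij}T_j=I$. Averaging (9) shows that $A_i^+\in\mathcal X$. Equation (14) holds with $\Delta_i=\sum_jP_{ij}(T_j-I)A_i^+(T_j-I)$. Let $z_j,\ell_j$ be the quantities of Lemma 5 for $(A_i^+,A_j)$. Then $\operatorname{tr}(Q^{-1}\Delta_i)=\sum_jP_{ij}z_j^2$, and concavity of $\log\det$ gives

$$D_i-\operatorname{tr}(Q^{-1}\Delta_i)=-2\sum_jP_{ij}\log\det T_j\ge4\sum_jP_{ij}\ell_j .$$

We conclude by Lemma 5 and the inequality $\sum_jP_{ij}\|u_j-v\|^2\ge\frac s2\sum_jw_{ij}\|u_i-u_j\|^2$. The latter holds for all vectors $u_j,v$ because $1-s\ge s$. ∎

Applied with a single neighbor and $s=1/2$, Lemma 6 shows that $\mathcal X$ contains midpoints. Being closed, $\mathcal X$ is geodesically convex. We can now compare $\Phi$ with the variance.

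**Lemma 7.** *For $A,Q\in\mathcal X$, we have $d^2(A,Q)\le\beta\phi_Q(A)$, and $\sqrt{\phi_Q}$ is $\sqrt{2/\alpha}$-Lipschitz on $\mathcal X$. Consequently, $\operatorname{Var}\le\beta\Phi\le8\kappa\operatorname{Var}$ on $\mathcal X^n$.*

*Proof.* The first claim is the Gaussian case of Talagrand's inequality. By (1) and (10), $d^2(A,Q)\le\|Q^{1/2}(a^{1/2}-I)\|^2\le\beta\phi_Q(A)$.

Next, $\operatorname{grad}\phi_Q(A)=2(Q^{-1}-A^{-1})$ has squared norm $4\operatorname{tr}[Q^{-1}(a-2I+a^{-1})]$. We have both $Q^{-1}\preceq I/\alpha$ and $Q^{-1}\preceq a/\alpha$. Evaluating the trace in an eigenbasis of $a$ and using (11) bounds this squared norm by $8\phi_Q(A)/\alpha$. This proves the Lipschitz claim.

Taking $Q=\bar A$ gives $\operatorname{Var}\le\beta\Phi$. Finally, (12) and the triangle inequality give

$$\Phi\le\frac1{n^2}\sum_{i,j}\phi_{A_j}(A_i)\le\frac2{\alpha n^2}\sum_{i,j}d^2(A_i,A_j)\le\frac8\alpha\operatorname{Var}.\qquad∎$$

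The next proposition takes the place of the variance contraction used in [1].

**Proposition 8.** *For $\mathbf A\in\mathcal X^n$, one round of (2) or (3) satisfies*

$$\Phi^+\le\Big(1-\frac\xi{4L}\Big)\Phi\qquad\text{and}\qquad\Phi^+\le\Phi-c\,\xi\min\Big\{1,\frac\Phi p\Big\}.$$

*Proof.* Take $Q=\bar A$. By (12), $\Phi^+\le\Phi-\mathsf{Av}D$. Put $M=\mathsf{Av}\,a_i^{1/2}$ and $V=\mathsf{Av}\|a_i^{1/2}-I\|^2$. Since $M^2\preceq\mathsf{Av}\,a_i=I$,

$$V=2\operatorname{tr}(I-M)\le2\operatorname{tr}(I-M^2)=2\operatorname{var}(a^{1/2}).$$

By (7) and (15), $\mathsf{Av}D\ge\frac\xi2\operatorname{var}(a^{1/2})\ge\xi V/4$. The first bound follows because $\Phi\le LV$ by (13).

The second bound is immediate if $V>1/8$. Otherwise, at least half of the agents have $\|a_i^{1/2}-I\|^2\le2V\le1/4$. For these agents $a_i\succeq I/4$, so $\phi_i\le8V$ by (10). It follows that $\mathsf{Av}\sqrt{\phi_i}\le\sqrt{8V}+\sqrt{2\operatorname{var}(\sqrt\phi)}$. Using (7) and (16), we obtain

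$$\Phi\le16V+5\operatorname{var}(\sqrt\phi)\le\frac{Cp}\xi\,\mathsf{Av}D.\qquad∎$$

To recover the exact rate, we use a second moment of the entropy, which decays faster than the linear rate and so controls the nonlinear errors. The gain is of Stroock–Varopoulos type [16].

**Proof for Theorem 1.** Invariance is part of Lemma 6, and (5) follows from Lemma 7 and Proposition 8. By (14), $\bar A^t$ decreases in the Loewner order to some $A_\infty\in\mathcal X$. Since $\Phi_t:=\Phi(\mathbf A^t)\to0$, every agent converges to $A_\infty$. It remains to prove (4).

*Step 1: reaching small entropy.* For any universal $c_0\in(0,1)$, there is $t_1\le CL\log(2p)/\xi$ with $\Phi_{t_1}\le c_0$. To see this, note that $\Phi_0\le pL$. If $L\le p$, the first bound of Proposition 8 suffices. If $L>p$, use it until $\Phi\le L$. The second bound then finishes within $C(L+p\log(2p))/\xi$ further rounds.

For every fixed $Q$, the average $\mathsf{Av}\,\phi_Q(A_i^t)$ is nonincreasing by (15). Hence $\phi_{\bar A^{t_1}}(A_\infty)\le\Phi_{t_1}\le1$. Also, $\varphi(1/x)\le C\varphi(x)$ whenever $\varphi(x)\le1$. Thus $\phi_{A_\infty}(\bar A^{t_1})\le C\Phi_{t_1}$.

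From now on, fix $Q=A_\infty$. At time $t$, define

$$m_t=\mathsf{Av}\,\phi_i,\qquad q_t=\mathsf{Av}\,\phi_i^2,\qquad h_t=\mathsf{Av}[(P\phi)_iD_i],\qquad y_t=\mathsf{Av}\|a_i-I\|^2 .$$

Then $m_t-m_{t+1}=\mathsf{Av}D$. By (12) and (13),

$$\Phi_t\le m_t\le Ly_t,\qquad y_t\le2\kappa m_t,\qquad m_t^2\le q_t\le p\kappa m_t .\tag{18}$$

Equation (12) also gives $m_{t_1}\le C\Phi_{t_1}$. We choose $c_0$ so that $m_{t_1}\le1/72$. Summing (14) and (15) over all rounds from $t$ onward shows that

$$\bar a^t\succeq I,\qquad\|\bar a^t-I\|\le\operatorname{tr}(\bar a^t-I)\le m_t.\tag{19}$$

*Step 2: the second moment.* We have $(P\phi)_i\ge\phi_i/2$. By (16), the symmetry of $W$, and (7),

$$h_t\ge\frac{cs}p\,\mathsf{Av}_W\Big[(\phi_i+\phi_j)\big(\sqrt{\phi_i}-\sqrt{\phi_j}\big)^2\Big]\ge\frac{cs}{2p}\,\mathsf{Av}_W(\phi_i-\phi_j)^2\ge2\theta\xi\operatorname{var}(\phi),$$

where we fix $\theta=c_1/p$ with a universal $c_1\le1/24$. Since $0\le D_i\le(P\phi)_i$,

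$$q_{t+1}\le\mathsf{Av}(P\phi)_i^2-h_t\le m_t^2+\lambda^2\operatorname{var}(\phi)-h_t .$$

Put $\rho=1-\theta\xi$ and $\mu=\rho\lambda^2\ge\lambda^2-\theta\xi$. As $\operatorname{var}(\phi)=q_t-m_t^2$, we obtain

$$q_{t+1}+\tfrac12h_t\le\mu q_t+(1-\mu)m_t^2.\tag{20}$$

*Step 3: a rate independent of $\kappa$ and $p$.* Let $M=\mathsf{Av}\,a_i^{1/2}$. The matrix $\bar a^t-M^2$ is positive semidefinite, with trace $\operatorname{var}(a^{1/2})\le m_t$. Hence (19) gives $\|M-I\|\le\|M^2-I\|\le2m_t$. By (10) and (11), $\phi_i\le3\|a_i^{1/2}-I\|^2+\phi_i^2$. Therefore

$$m_t\le3\operatorname{var}(a^{1/2})+12m_t^2+q_t\le3\operatorname{var}(a^{1/2})+13q_t .$$

Combining this with (7) and (15), and using $\mu\le1-\xi$ in (20), gives

$$m_{t+1}\le(1-\xi/6)m_t+3\xi q_t,\qquad q_{t+1}\le(1-\xi)q_t+\xi m_t^2 .$$

For $t\ge t_1$ we have $m_t\le1/72$, so $m_t+6q_t$ contracts by the factor $1-\xi/12\le\rho^2$. At time $t_1$ this quantity is at most $p\kappa$.

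Let $\delta=(c_2\theta/L)^2$, with a universal $c_2\in(0,1)$ chosen below. It follows that there is a time $t_2\ge t_1$ such that

$$t_2\le CL\log(2p)/\xi,\qquad m_{t_2+k}\le\delta\rho^{2k}\quad\text{for all }k\ge0.\tag{21}$$

*Step 4: the exact rate.* Put $\tilde\Delta_i=Q^{-1/2}\Delta_iQ^{-1/2}$, so that $(Pa)_i=a_i^++\tilde\Delta_i$. By (11), $a_i^+-I\succeq-\sqrt{2(P\phi)_i}\,I$. Since $\tilde\Delta_i\succeq0$ and $\operatorname{tr}\tilde\Delta_i\le D_i$,

$$\|a_i^+-I\|^2\le\|(Pa)_i-I\|^2+2\sqrt{2(P\phi)_i}\,D_i .$$

Average this inequality, and use (7), (19) and Cauchy–Schwarz:

$$y_{t+1}\le\lambda^2y_t+2\xi m_t^2+3\sqrt{h_t(m_t-m_{t+1})}.\tag{22}$$

Shift time so that $t_2$ becomes $0$. Fix a horizon $N$, and let $Y=\max_{t\le N}\lambda^{-2t}m_t$. By (21), $m_t^2\le\delta Y\rho^t\mu^t$ for $t\le N$. Multiply (20) by $\mu^{-t}$ and sum, using $1-\mu\le3\xi$:

$$\sum_{t<N}\mu^{-t}h_t\le2q_0+6\delta Y/\theta .$$

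Since $1-\lambda^2/\rho\le2\xi$, summation by parts gives

$$\sum_{t<N}(\rho/\lambda^2)^t(m_t-m_{t+1})\le m_0+2\xi Y\sum_{t\ge1}\rho^t\le3Y/\theta .$$

The geometric mean of the weights in these two sums is $\lambda^{-2t}$. Unrolling (22) and applying Cauchy–Schwarz and (18), we get

$$\frac YL\le y_0+\frac{8\delta Y}\theta+12\sqrt{\Big(2q_0+\frac{6\delta Y}\theta\Big)\frac{3Y}\theta}\le y_0+C\sqrt{\frac{q_0Y}\theta}+Cc_2\frac YL .$$

The constants here do not depend on $c_2$, so we can choose $c_2$ to make the last term at most $Y/(2L)$. Then

$$Y\le C(Ly_0+L^2q_0/\theta)\le CL^2p^2\kappa\,m_0,$$

for every $N$.

Return to the original clock. Since $m_{t_2}\le m_{t_1}\le C\Phi_0$, we have shown that

$$\Phi_t\le CL^2p^2\kappa\,\lambda^{2(t-t_2)}\Phi_0$$

for $t\ge t_2$. The same bound holds for $t<t_2$ because $\Phi_t\le\Phi_0$. Finally, $\lambda^{-2t_2}\le e^{4\xi t_2}\le(2\kappa)^{C\log(2p)}$, and Lemma 7 gives (4). ∎

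**Proof for the upper bound in Theorem 3.** Let $\mathcal E=\mathsf{Av}_W\,d^2(A_i,A_j)$. For a pair $(i,j)$, put $X=A_i^{1/2}$ and $Y=T_{ij}X$. Then $X-Y=-H_{ij}X=H_{ji}Y$, and (1) gives

$$d^2(A_i^+,A_j^+)\le\|X-Y+s(H_iX-H_jY)\|^2 .$$

Expanding and averaging yields $\mathcal E^+\le\mathcal E-4s(1-s)\mathsf{Av}\|H_i\|_{A_i}^2\le\mathcal E$. By (14) and (17), $\operatorname{tr}\bar A^t-\operatorname{tr}\bar A^{t+1}\ge\frac s2\mathcal E_t$. Hence $(t+1)\mathcal E_t\le\frac2s\operatorname{tr}\bar A^0$. By (7) and (8), $\operatorname{Var}\le\operatorname{var}(A^{1/2})\le\mathcal E/\gamma$, which completes the proof. ∎

**Proof for Theorem 4.** Let $Q\in\mathcal X$ and $B\succeq0$. Ordinary convexity gives

$$d^2(B,Q)-d^2(\Pi B,Q)\ge\operatorname{tr}[(I-T_{\Pi B\to Q})(B-\Pi B)].$$

By (9), each term of this trace in an eigenbasis of $B$ is nonnegative. Together with (1), this shows that

$$d(B_i^t,Q)\le\|\eta_t\hat g_i^t+\log_{A_i^t}Q\|_{A_i^t}.\tag{23}$$

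Put $r_t^2=\mathbb E\Phi(\mathbf A^t)$, $\tilde r_t^2=\mathbb E\Phi(\mathbf B^t)$, $b=G\sqrt{2/\alpha}$ and $\omega=\xi/(8L)$. Lemma 7, (12), and (23) with $Q=A_i^t$ give $\tilde r_t\le r_t+b\eta_t$. Proposition 8 gives $r_{t+1}\le(1-\omega)\tilde r_t$. Since $r_1=0$, Chebyshev's sum inequality yields

$$\max\{r_t,\tilde r_t\}\le b\eta_0\sum_{k=1}^t\frac{(1-\omega)^{t-k}}{\sqrt k}\le\frac{2b\eta_t}\omega .$$

The consensus bound follows from $\operatorname{Var}\le\beta\Phi$.

By (9), transport maps between points of $\mathcal X$ are at most $\sqrt\kappa\,I$. Convexity of $d^2(\cdot,A_*)$ and (14) therefore give

$$d^2(A_i^{t+1},A_*)\le\sum_jP_{ij}d^2(B_j^t,A_*)+\sqrt\kappa\operatorname{tr}\Delta_i .$$

By (12) and (15) with $Q=\bar B^t$, we have $\mathbb E\,\mathsf{Av}\operatorname{tr}\Delta_i\le\beta(\tilde r_t^2-r_{t+1}^2)$. Moreover,

$$\sum_{t\le N}(\tilde r_t^2-r_{t+1}^2)\le\sum_{t\le N}(\tilde r_t^2-r_t^2)\le\frac{4b^2}\omega\sum_{t\le N}\eta_t^2 .$$

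Now square (23) with $Q=A_*$, use unbiasedness and geodesic convexity, and telescope:

$$2\sum_{t\le N}\eta_t\,\mathbb E\big[\mathsf{Av}f_i(A_i^t)-f(A_*)\big]\le d^2(A^1,A_*)+G^2\Big(1+\frac{8\kappa^{3/2}}\omega\Big)\sum_{t\le N}\eta_t^2 .$$

By Lemma 7, replacing each $A_i^t$ by $\bar A^t$ changes the expectation by at most $G\sqrt\beta\,r_t\le2\sqrt{2\kappa}\,G^2\eta_t/\omega$. The theorem follows from $\sum_{t\le N}\eta_t\ge\eta_0\sqrt N$ and $\sum_{t\le N}\eta_t^2\le\eta_0^2(1+\log N)$. ∎

## IV. Worst-Case Analysis

In this section, we prove the lower bounds using two configurations on which (2) reduces to an explicit recursion.

### a) Cycle graphs

The first configuration is a matrix version of the twisted states of coupled oscillators [17]: a thin ellipse makes half a turn around the cycle. A similar cyclic symmetry is used on the sphere in [5, Example 1].

**Proof for Theorem 2.** It suffices to take $p=2$, since appending a common block $\alpha I$ changes neither the dynamics nor the variance. Here $\gamma=\sin^2(\pi/n)\le1/2$, so $\xi\le1/4$. Let $R$ be the rotation by $\pi/n$, and set

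$$A_k=R^k\operatorname{diag}(u^2,v^2)R^{-k},\qquad k\in\mathbb Z/n\mathbb Z,$$

starting from $u=\sqrt\beta$ and $v=\sqrt\alpha$. The Fréchet objective is convex and invariant under conjugation by $R$, so it is minimized at a scalar matrix. Hence $\operatorname{Var}=(u-v)^2/2$.

The Cayley–Hamilton formula for $2\times2$ square roots gives

$$T_{A_0\to A_{\pm1}}=\frac{A_{\pm1}+u^2v^2A_0^{-1}}{\sqrt{\operatorname{tr}(A_0A_{\pm1})+2u^2v^2}}.$$

The off-diagonal entries of these two maps cancel, so (2) preserves the form of the configuration. With $r=(u^2-v^2)/(u^2+v^2)$, it reads

$$\frac{u^+}u=1-\frac s2+\frac s2\,\frac{1-r\gamma}{\sqrt{1-r^2\gamma}},\qquad\frac{v^+}v=1-\frac s2+\frac s2\,\frac{1+r\gamma}{\sqrt{1-r^2\gamma}}.$$

Put $\chi=2uv/(u^2+v^2)\le1$. Since $r(u+v)=(1+\chi)(u-v)$ and $\gamma(1+\chi)\le1$,

$$\frac{u^+-v^+}{u-v}=1-\frac s2+\frac s2\,\frac{1-\gamma(1+\chi)}{\sqrt{1-r^2\gamma}}\ge\lambda+\frac\xi2(1-\chi).$$

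Thus $u>v$ at all times, and $\lambda^{-2t}\operatorname{Var}(\mathbf A^t)$ never decreases. It gains a factor of at least $(1+\xi/4)^2\ge e^{8\xi/17}$ in each round with $\chi\le1/2$.

It remains to count such rounds. We have $u^+/u\ge1-\xi/2$. Using $(1-\gamma)^{-1/2}\le1+\gamma$, we also have $v^+/v\le1+5\xi/4$. Hence $v/u$ grows by at most $e^{2\xi}$ per round, and $\chi\le2\kappa^{-1/2}e^{2\xi t}$. This is at most $1/2$ for $t\le t_*:=\log(\kappa/16)/(4\xi)$. For $t\ge t_*$, the total gain is therefore at least $e^{8\xi t_*/17}\ge(\kappa/16)^{1/9}$. ∎

### b) Complete graphs

In the second configuration, one agent is pulled in opposite directions by two groups with similar covariances, and the pulls cancel.

**Proof for the lower bound in Theorem 3.** We first identify the rank-one limit of (2). Suppose that $A_i\to x_ix_i^\top$, where $x_i^\top x_j\ne0$ for all $i,j$. We claim that

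$$A_i^+\to x_i^+(x_i^+)^\top,\qquad x_i^+=\sum_jP_{ij}\operatorname{sgn}(x_i^\top x_j)\,x_j.\tag{24}$$

Indeed, $X=A_i^{1/2}$ tends to $x_ie^\top$, where $e=x_i/\|x_i\|$. The matrix $Y=T_{ij}X$ satisfies $YY^\top=A_j$, so each of its limit points is $x_jg^\top$ for a unit vector $g$. Since $X^\top Y$ is symmetric and positive definite, $(x_i^\top x_j)eg^\top$ is symmetric and positive semidefinite. This forces $g=\operatorname{sgn}(x_i^\top x_j)e$. Hence $S_iX\to x_i^+e^\top$, which proves (24).

Let $n$ be the least odd integer with $n\ge\max\{3,2\xi t\}$, so that $n\le3(1+\xi t)$. Take $W=(1-\gamma)I+\frac\gamma n\mathbf 1\mathbf 1^\top$. In a fixed coordinate plane, give one agent the vector $(0,z)$. Split the others equally between $(u,v)$ and $(u,-v)$. While $u>v>0$ and $z>0$, all inner products are nonzero, and (24) preserves this form:

$$u^+=\Big(1-\frac\xi n\Big)u,\qquad v^+=(1-\xi)v+\frac\xi nz,\qquad z^+=\Big(1-\xi+\frac\xi n\Big)z+\Big(\xi-\frac\xi n\Big)v .$$

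Start from $u=1$ and $v=z=1/4$. Then $0<v,z\le1/4$ at all times, while $u\ge1-\xi t/n\ge1/2$ through round $t$. The recursion is therefore valid through round $t$.

At that time, the squared BW distance between the single agent and any other agent is $u^2+(v-z)^2\ge1/4$. For any configuration, $\operatorname{Var}\ge d^2(A_i,A_j)/(2n)$. Now start from $A_i^0=x_ix_i^\top+\varepsilon I$ and apply (24) $t$ times. As $\varepsilon\to0$,

$$\liminf\operatorname{Var}(\mathbf A^t)\ge\frac1{8n},\qquad\lim\operatorname{tr}\bar A^0\le\frac{17}{16}.$$

For small $\varepsilon$, we get $\operatorname{Var}(\mathbf A^t)\ge\operatorname{tr}\bar A^0/(9n)$, as required. ∎

## V. Discussion and Future Work

Intrinsic consensus on the BW manifold runs at the Euclidean rate after a delay. In fixed dimension, the worst-case delay is of order $\log\kappa$ relaxation times, whatever the size of the network. If $\kappa$ is unrestricted, the guarantee drops to order $1/t$.

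Several questions remain open. We do not know the best exponent of $\kappa$ in (4), or whether it must grow with $p$. Our lower bounds concern step (2), and we have not proved their analogs for step (3). We also make no claim that the powers of $\kappa$ in Theorem 4 are optimal.
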